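# Beyond the Factor k: Tight Bounds on the Variance Reduction of Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

If the folds of $k$-fold cross-validation were independent, averaging them would reduce the variance of a hold-out estimate by a factor of $k$. This factor is commonly called optimal. We show that it is not, and we determine the true optimum for classifiers under label noise. At noise rate $\delta$, bounded away from zero, the largest possible reduction is $\Theta\big(k^2/\min\{\log\log k,\,1/(1-2\delta)\}\big)$. Thus it is $\Theta(k^2)$ for every fixed $0<\delta<1/2$, but $\Theta(k^2/\log\log k)$ for purely random labels. For classifiers that are better than chance, we find the asymptotically exact optimum as a function of the error rate.

## 1. Introduction

Cross-validation uses every example once for testing and $k-1$ times for training. Its benefit is measured by how much it lowers the variance of a single hold-out estimate. Kumar, Lokshtanov, Vassilvitskii, and Vattani (Kumar et al., 2013) proved that algorithms with small *loss stability* come close to the factor $k$ that independent folds would give. Like Kale et al. (2011), they refer to this factor as optimal. Later work has determined exactly how far below $k$ the reduction can fall.

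Folds can also be negatively correlated, however, so $k$ need not be a ceiling. This suggests the opposite question. How much *more* precise can cross-validation be than fresh test sets of the same size? For unrestricted losses the answer is degenerate, because the estimate can be exact. The question becomes substantial in the noisy setting considered in those two papers, where a classifier is scored by its error rate on corrupted labels.

In this work we answer it up to constant factors, for every fold size of at least two. If labels are flipped with a fixed probability $0<\delta<1/2$, the best possible reduction is $\Theta(k^2)$. If they are purely random, it is $\Theta(k^2/\log\log k)$. We also find the transition between these regimes. The iterated logarithm comes from parity. A new example adds $\pm1$ to the total score, and changing other predictions can offset this only by even amounts. We show that a classifier must pay for this mismatch at $\log\log k$ different scales, and that a constant payment per scale suffices.

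Reductions of order $k^2$ require error rates near $1/2$, but accurate classifiers can beat the factor $k$ too. We compute the best multiple of $k$ for each error rate, as $k\to\infty$. It equals one only at the Bayes error. With 1% label noise and 5% error, it is about $5.7$.

## 2. Related work

Blum, Kalai, and Langford (Blum et al., 1999) proved that the reduction is at least one. Kale et al. (2011) and Kumar et al. (2013) studied it through stability, and the latter gave an algorithm for which it is only a constant. Nachum et al. (2025; 2026) analyzed further bad cases, including the majority rule. Pintelas (2026) and Du et al. (2026) found the exact worst case using the Hoeffding decomposition. Our Lemma 1 rearranges an identity of Pintelas.

Much less is known about the best case. Sufficiently stable algorithms have reduction asymptotic to $k$ (Bayle et al., 2020; Austern & Zhou, 2020). Austern and Zhou also found speed-ups exceeding $k$ by a constant factor, but for a different target, the risk averaged over training samples. The lower bounds on the fold covariance in (Nachum et al., 2025, Lemma 4.5) and (Pintelas, 2026, Corollary 3) do not exclude zero variance. We know of no earlier ceiling on the reduction in the noisy setting, and of no classifier shown to achieve $\omega(k)$ there.

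Our constructions start from the classical pairing and parity strategies for hat guessing, under which exactly half of the players are right (Winkler, 2002; Butler et al., 2008). We need strategies that change little when a player leaves. This is the concern of history-independent data structures (Naor & Teague, 2001), where doubly logarithmic recourse has been achieved for load balancing (Bender et al., 2026). We borrow repeated squaring from van Emde Boas (1975) and top-down filling from McCreight (1985). Our lower bounds use standard tools from the analysis of Boolean functions (O'Donnell, 2014).

## 3. Preliminaries

Examples $z=(x,y)$ are i.i.d. A learning algorithm $\mathcal A$ is deterministic and symmetric. Its *unbiased loss* $g(z;T)$ is the loss of $\mathcal A(T)$ on $z$ minus the expected loss of $\mathcal A(T)$.

A sample $U$ is split into folds $T_1,\dots,T_k$ of size $n\ge2$. The training size is $m=n(k-1)\ge k$, and we put $M=m+1$. As in (Kumar et al., 2013), the discrepancies and the loss stability are
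$$\mathtt{disc}_i=\frac1n\sum_{z\in T_i}g(z;U\setminus T_i),\qquad \mathtt{disc_{cv}}=\frac1k\sum_i\mathtt{disc}_i,\qquad \mathrm{ls}=\mathrm E\big(g(z;T)-g(z;T^{z'})\big)^2 .$$
Here $|T|=m$, and $T^{z'}$ has one example replaced by a fresh one. Let $\sigma^2=\mathrm E g^2\in(0,\infty)$ and $v=nk\cdot\mathbf{var}(\mathtt{disc_{cv}})$. The *variance reduction* is
$$\mathrm{red}(\mathcal A)=\frac{\mathbf{var}(\mathtt{disc}_1)}{\mathbf{var}(\mathtt{disc_{cv}})}=\frac{k\sigma^2}{v}.$$

**Definition 1** (Noisy setting). *The input $x$ has a non-atomic distribution on a standard Borel space. The label is $f^*(x)\in\{\pm1\}$, flipped independently with probability $\delta\le1/2$. We write $\beta=1-2\delta$. A* classifier *is an algorithm with $\pm1$-valued hypotheses, evaluated by the 0-1 loss.*

Multiplying labels and predictions by $f^*(x)$, we may assume $f^*\equiv1$, so that $\mathrm E[y\mid x]=\beta$. For a classifier with prediction $h(x;T)$, we use the *gain* $a(z;T)=y\,h(x;T)$ in place of the loss. This affine change does not affect $\mathrm{red}$, and it gives $1-\beta^2\le\sigma^2\le1$.

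For a function $F$ of independent examples, $\mathrm E_jF$ is its average over $z_j$, and $\partial_jF=F-\mathrm E_jF$. The degree-$d$ part of its Hoeffding decomposition is $F^{=d}$. The noise operator $P_t$ averages over resampling each example with probability $t$. It multiplies $F^{=d}$ by $(1-t)^d$. On functions of $(z;T)$, degrees and noise refer to $T$ only. Logarithms are base two.

## 4. Loss stability and leave-one-out

We compare $k$-fold cross-validation with leave-one-out at the same training size. For a set $V$ of $M$ examples, let
$$D=\sum_{z\in V}g(z;V\setminus z).$$
Write the Hoeffding decomposition as $g(z;T)=\sum_{B\subseteq T}g_{|B|}(z;B)$. Each $g_d$ has mean zero in each of its $d+1$ arguments. Put
$$w_d=\binom md\mathrm Eg_d^2,\qquad u_d=\frac1M\|D^{=d+1}\|_2^2,\qquad q=\frac{n-1}{m-1}\in\Big[\frac1{2k},\frac2k\Big].$$
Let $r_0=1$, and let $r_d=\binom{m-n}{d-1}\big/\binom{m-1}{d-1}$ for $d\ge1$. This is the probability that a random $(d-1)$-subset of $m-1$ elements avoids $n-1$ given ones, so
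$$1-(d-1)q\le r_d\le(1-q)^{d-1}.\tag{1}$$

**Lemma 1** (cf. Pintelas, 2026, Theorem 2). *We have $u_0=w_0$, $0\le u_d\le(d+1)w_d$, and*
$$v=\sum_{d}\big[(1-r_d)w_d+r_du_d\big].$$

*Proof.* For $d\ge1$, let $c_d=\mathrm E[g_d(z_1;z_2\cup B)\,g_d(z_2;z_1\cup B)]\le \mathrm E g_d^2$, where $|B|=d-1$. The component of $D$ on a set $A$ of $d+1$ examples is $\sum_{z\in A}g_d(z;A\setminus z)$. Expanding its square gives $u_0=w_0$ and $u_d=w_d+d\binom mdc_d$.

By symmetry, $v=\sigma^2+m\,\mathrm E[g(z_1;U\setminus T_1)\,g(z_2;U\setminus T_2)]$ for $z_1\in T_1$ and $z_2\in T_2$. Two components in this product are correlated only if they involve the same examples. These must be $z_1$, $z_2$, and $d-1$ of the $m-n$ shared training examples. Hence
$$v-\sigma^2=\sum_{d\ge1} m\binom{m-n}{d-1}c_d=\sum_d r_d(u_d-w_d).$$
Finally, $\sigma^2=\sum_dw_d$. □

Since $\sum_du_d=\mathrm ED^2/M$ and $\sum_d d\,w_d=m\cdot\mathrm{ls}/2$, Lemma 1 and (1) give the following.

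**Lemma 2.** $\displaystyle\; w_0+q\sum_{d\ge2}w_d\;\le\;v\;\le\;\frac{\mathrm ED^2}{M}+\frac{m\cdot \mathrm{ls}}k.$

We therefore want classifiers that are loss stable and whose leave-one-out estimate is nearly exact. It is convenient to specify all leave-one-out gains at once.

**Definition 2** (Scheme). *A* scheme *assigns to each example $z_i$ of a finite set $V$ a gain $a_i(V)=y_ih_i(V)$, where $h_i(V)\in\{\pm1\}$ does not depend on $y_i$. Its* recourse *$\mathcal R$ is the expected number of other examples whose gain changes when a random one of $M$ i.i.d. examples is deleted.*

A scheme defines the classifier that predicts $h_i(T\cup z_i)$ at $x_i$. A replacement is a deletion followed by an insertion, so it changes a given gain with probability at most $2\mathcal R/m$. Centering only decreases second moments, so $\mathrm{ls}\le8\mathcal R/m$. Therefore
$$v\le\frac{\mathrm ED^2}M+\frac{8\mathcal R}k.\tag{2}$$

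## 5. How much can cross-validation help?

Let $\kappa=\min\{\log\log k,\,1/\beta\}$, with $1/0=\infty$. Our main result is the following.

**Theorem 1.** *Fix $\delta_0>0$. For all sufficiently large $k$, all $n\ge2$, and every noisy setting with $\delta_0\le\delta\le1/2$,*
$$\sup_{\text{classifiers }\mathcal A}\mathrm{red}(\mathcal A)=\Theta(k^2/\kappa).$$
*The constants and the threshold on $k$ depend only on $\delta_0$.*

Some restriction on the loss is needed. Let $x=(x',x'')$ be uniform on $\{\pm1\}^2$, with loss $x'\sum_Tx''_j-x''\sum_Tx'_j$. The contributions of any two examples in different folds cancel, so $\mathtt{disc_{cv}}\equiv0$. By Lemma 2, this can happen only for losses that are additive in the training examples. We first show that a bounded loss with non-negligible variance is far from additive.

**Theorem 2.** *For any algorithm, loss, and distribution with $|g|\le1$ and $m\ge64/\sigma^2$, we have $\mathrm{red}(\mathcal A)\le8e^{64/\sigma^2}k^2$.*

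*Proof.* For fixed $z$, let $S=\sum_jg_1(z;z_j)$, $\nu(z)=\mathrm E_TS^2\le1$, and $\epsilon(z)=\mathrm E_T(g-S)^2$. Then $\mathrm E\nu+\mathrm E\epsilon=\sigma^2$, and Lemma 2 gives $v\ge\mathrm E\epsilon/(2k)$. If $\mathrm E\epsilon\ge\sigma^2/2$ we are done. Otherwise $\nu(z)\ge\sigma^2/4$ with probability at least $\sigma^2/4$.

Fix such a $z$. Let $\phi=\pm\sqrt{m/\nu}\,g_1(z;\cdot)$, so that $\mathrm E\phi^2=1$, and choose the sign so that the positive part has $\mathrm E\phi_+^2\ge1/2$. With $p=4/\sqrt\nu\le\sqrt m$, the function
$$\Psi(T)=\prod_j\Big(1+\frac p{\sqrt m}\big(\phi_+(z_j)-\mathrm E\phi_+\big)\Big)$$
is a probability density with $\mathrm E\Psi^2\le e^{p^2}$. We have $|\mathrm E\Psi S|=p\sqrt\nu\,\mathrm E\phi_+^2\ge2$, whereas $|\mathrm E\Psi g|\le1$. By Cauchy–Schwarz, $\epsilon(z)\ge e^{-p^2}\ge e^{-64/\sigma^2}$. Thus $v\ge\sigma^2e^{-64/\sigma^2}/(8k)$. □

The 0-1 loss has variance at least $\delta(1-\delta)$. So $\mathrm{red}=O(k^2)$ under the assumptions of Theorem 1.

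## 6. Beating the factor k

**Theorem 3.** *For all sufficiently large $k$, all $n\ge2$, and every noisy setting, some classifier has $\mathrm{red}=\Omega(k^2/\kappa)$. The constants are absolute.*

Since $x$ is non-atomic, we can extract from it a uniform *position* in $[0,1)$ and an independent fair sign $\xi$. The *masked labels* $\tilde y_i=y_i\xi_i$ are fair signs independent of the positions. Positions are almost surely distinct.

**The gadget.** Take a *committee* $C$, a subset $C'\subseteq C$ of *active* members, a set $O$ of *guests* disjoint from $C$, and a *target* $e\in\{0,1\}$. Assume that $|O|\le|C'|$ and $|O|+|C'|\equiv e\pmod 2$. Each guest has a *token* $s_i$, which is either $y_i$ or $\tilde y_i$. Unless stated otherwise it is $\tilde y_i$. With $\chi=\prod_{i\in C}\tilde y_i$, assign gains as follows.

- Guest $i$ gains $s_i\chi$.
- The leftmost $\frac12\big(|C'|+e-\sum_Os_i\big)$ active members gain $\chi$. The other active members gain $-\chi$.

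The assumptions make this count an integer between $0$ and $|C'|$. Each gain is the example's own label times a sign that does not depend on that label. The gains sum to exactly $e\chi$.

We use the gadget in two ways. The first moves odd examples up a shallow tree.

**Lemma 3.** *There is a scheme with $\sigma^2=1$, $\mathrm ED^2\le\lceil M/k\rceil$, and $\mathcal R=O(\log\log k)$.*

*Proof.* Cut $[0,1)$ into $M$ equal *leaves*. Let $K_0=1$, $K_1=2$, and $K_{j+1}=K_j^2$ for $j\ge1$. Let $J=O(\log\log k)$ be the first index with $K_J\ge k$. The cells of level $j\le J$ are blocks of $K_j$ consecutive leaves, the last possibly shorter. They form a forest in which a cell of level $j\ge1$ has at most $2K_{j-1}$ children.

Committees are filled from the top. A top cell receives all examples lying in it. A cell with $c$ children keeps the $c$ leftmost examples it receives, or all of them if there are fewer. It hands each remaining example to the child containing it. A leaf keeps everything it receives.

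Gains are assigned from the bottom. Each cell sends at most one *spare* to its parent, and the guests $O$ of a cell are the spares of its children. We have $|O|\le|C|$, because a cell whose committee is not full hands nothing down. If $|O|+|C|$ is odd, the rightmost member of $C$ becomes the spare. All other members are active, and the cell runs the gadget with target $0$. The spare of a top cell gains $\tilde y_i$.

All roles depend only on positions. Each gain is $\tilde y_i$ times a function of the positions and the other masked labels. Thus every hypothesis has expected gain zero, and $\sigma^2=1$. Every gadget sums to zero, so $D$ is the sum of the masked labels of at most $\lceil M/k\rceil$ top spares. This bounds $\mathrm ED^2$.

Now delete an example belonging to a committee of level $j_0$. When a cell loses one received example, at most one of its children loses one. So all affected cells lie on a single path from the top to a leaf. Apart from one top spare, only examples in the gadgets of this path can change their gain.

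Above level $j_0$, the committee and $\chi$ are unchanged, at most one guest leaves, and at most one arrives. The count in the gadget therefore moves by at most one. At most three gains change per level: those of a guest, of the rightmost member, and of one further member.

If $j_0\ge1$, the gadgets of levels $1,\dots,j_0$ contain $O(K_{j_0-1})$ examples in total. The leaf gadget is no larger than the fullest leaf of the level-$j_0$ cell. Leaf occupancies have second moment at most $2$, so for each such cell this maximum has expectation at most $\sqrt{2K_{j_0}}\le2K_{j_0-1}$. There are $\lceil M/K_{j_0-1}\rceil\le2M/K_{j_0-1}$ committee seats at level $j_0$. Summing over these seats gives expected cost $O(M)$.

For $j_0=0$, the corresponding total is at most the sum of the squared leaf occupancies, which has expectation at most $2M$. Altogether $M\mathcal R=O(MJ)$. □

When $\beta>0$, an odd example need not be passed far. The classifier can instead shift its *true* expected gain to match the leftover $\pm1$.

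**Lemma 4.** *If $\beta M\ge8$, there is a scheme with $\sigma^2\ge63/64$, $\mathrm ED^2=O(1)$, and $\mathcal R=O(1/\beta)$.*

*Proof.* Cut $[0,1)$ into $\lfloor\beta M/8\rfloor$ equal cells, and mark in each a *window* of length $1/(\beta M)$. Process the cells from left to right, carrying at most one example from each to the next.

In a cell, let $C$ be the examples outside the window. Let $O$ be those inside it, together with the carried example if there is one. Let $e$ be the parity of $|C|+|O|$.

- If $|O|\le|C|$, the cell *succeeds*. It runs the gadget with $C'=C$ and target $e$, and carries nothing. If $e=0$, the examples in its window use the token $y_i$.
- Otherwise it pairs up $C\cup O$ from left to right. Each pair is a committee with no guests and target $0$. A leftover example is carried on.

An example carried out of the last cell gains $\tilde y_i$. Let $F(V)$ be the sum of $e\chi$ over the successful cells. Then $|\sum_ia_i(V)-F(V)|\le1$.

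Add a test example $z$ to a training set $T$, and condition on its position. Its gain has mean zero unless it uses the token $y$. That happens exactly when it lands in the window of a cell that then succeeds with $e=0$. The example carried into this cell is unaffected by $z$, so equivalently the cell succeeds with $e=1$ in $T$. The gain then has mean $\beta\chi$. Each window has probability $1/(\beta M)$, so
$$\mathrm E_z\,a(z;T)=F(T)/M.$$
Since $|F|\le M/8$, we get $\sigma^2\ge63/64$. We also get
$$|D|\le1+\frac1M\sum_{z\in V}|F(V)-F(V\setminus z)|.\tag{3}$$

Call a cell *safe* if it has more examples outside its window than inside. A safe cell succeeds whatever is carried into it. So deleting $z$ affects only its own cell and the following cells up to the first safe one. Let $Z$ be the number of these cells.

Condition on $z$. If $Z>r+1$, the next $r$ cells together have at least as many examples inside windows as outside. Each of the other $m$ examples falls inside these windows with probability $p=r/(\beta M)$, and in the rest of these cells with probability at least $7p$. Markov's inequality applied to $2^{\#\text{inside}-\#\text{outside}}$ gives
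$$\Pr[Z>r+1]\le(1-5p/2)^m\le e^{-r}.$$
Each summand in (3) is at most the corresponding $2Z$, so $\mathrm ED^2=O(1)$. The number of examples in $r$ given cells has second moment $O(r^2/\beta^2)$. Splitting on the value of $Z$ and applying Cauchy–Schwarz gives $\mathcal R=O(1/\beta)$. □

*Proof of Theorem 3.* Use Lemma 4 if $1/\beta\le\log\log k$, and Lemma 3 otherwise. In both cases (2) gives $v=O(\kappa/k)$, and $\sigma^2\ge63/64$. □

## 7. Optimality

We now show that no classifier avoids the factor $\kappa$.

**Theorem 4.** *For $\beta\le1/2$ and all sufficiently large $k$, every classifier has $v=\Omega(\kappa/k)$.*

Theorem 2 gives $kv=\Omega(1)$, so it suffices to prove that $L=\max\{1,kv\}$ is $\Omega(\kappa)$. We may assume $L\le\log\log k$. Put $\varepsilon=L/\log\log k$. In this section all constants are absolute, and $o(1)$ denotes a quantity that tends to zero uniformly as $k\to\infty$.

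The plan is to add to the gain of one example the changes that it robustly causes in the other gains. The result is an odd integer. If $L\ll\kappa$, we will find that this integer is close to zero.

The first step replaces the gain by a nearly Boolean function of small total influence.

**Lemma 5.** *There is a function $b(z;T)=yf(x;T)$, symmetric in $T$, with $|f|\le1$, $\Pr[b\ne a]=O(L/k)$, and $\sum_j\|\partial_jb\|_2^2=O(L)$.*

*Proof.* Let $\omega_d=\|h^{=d}\|_2^2$. Since $g^{=d}-yh^{=d}$ depends only on $T$, taking the variance over $y$ gives $w_d\ge(1-\beta^2)\omega_d$. By (1), $1-(1-q)^d\le1-r_d+q$. Lemma 1 now yields
$$\mathrm E[1-hP_qh]=\sum_d\big(1-(1-q)^d\big)\omega_d=O(L/k).$$
Let $f$ be $2P_qh$ clipped to $[-1,1]$. Then $f=h$ whenever $hP_qh\ge1/2$, so Markov's inequality bounds $\Pr[b\neq a]$. Clipping does not increase variances, so
$$\sum_j\|\partial_jb\|_2^2\le4\sum_dd(1-q)^{2d}\omega_d\le\frac4q\sum_d\big(1-(1-q)^d\big)\omega_d=O(L).\qquad\square$$

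The key lemma finds a noise rate at which the influences of $b$ behave like even integers that are insensitive to noise. For a rate $t\le 1/2$, let $P^j$ be the noise operator on $T\setminus z_j$. We have $P_t\partial_j=(1-t)P^j\partial_j$, and $P^j\phi\le2P_t\phi$ for $\phi\ge0$.

**Lemma 6.** *There are $K\in[\log k,\,k^{1/80}]$ and functions $\Lambda_j,Y_j,W_j$ of $(z;T)$, equivariant under permutations of $T$, with the following properties for $t=K^{-3}$.*

*(a) $\Lambda_j$ is $y$ times a $\{0,\pm2\}$-valued function of $(x;T)$, and $\sum_j\|\Lambda_j\|_1=O(L)$.*

*(b) $P^j(\partial_jb-\Lambda_j)=Y_j+W_j$, where $\sum_j\|Y_j\|_1=O(\varepsilon)$ and $\sum_j\|W_j\|_2^2=O(LK^{-7})$.*

*(c) $\sum_j\langle\Lambda_j,\Lambda_j-P^j\Lambda_j\rangle=O(\varepsilon)+o(1)$.*

*Proof.* **Choosing the scale.** Let $X_j=\partial_jb$, and define
$$\alpha=\sum_jX_j^2+k\,\mathbf 1_{|b|<1},\qquad\alpha_j=m\,\mathrm E_jX_j^2+k\,\mathrm E_j\mathbf 1_{|b|<1},\qquad\lambda_j=\alpha+\alpha_j.$$
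These have expectation $O(L)$ and do not depend on $y$. Also, $\alpha_j$ does not depend on $z_j$. There are $\Omega(\log\log k)$ disjoint intervals $(K,K^{20}]$ with $K$ in the stated range. One of them therefore satisfies
$$\sum_j\mathrm E\big[X_j^2\,\mathbf 1_{K<\lambda_j\le K^{20}}\big]=O(\varepsilon).\tag{4}$$

**Rounding.** Suppose $\lambda_j\le K^{20}\le k^{1/4}$. Then $b=\pm1$. Let $s\in\{\pm1\}$ be the sign of $\mathrm E_jb$, and let $\mu=\mathrm E_j(1-sb)$. By Chebyshev's inequality and $m\ge k$,
$$\Pr_{z_j}[sb\ne1]\le\mathrm E_j\mathbf 1_{|b|<1}+\mathrm E_jX_j^2\le\alpha_j/k.$$
Cauchy–Schwarz gives $\mu^2\le(\alpha_j/k)(\alpha_j/m+\mu^2)$, so $\mu^2\le2/(m\sqrt k)$. Thus $X_j$ is within $\mu$ of the even integer $[X_j]=b-s$. In particular, $|[X_j]|\le X_j^2$.

Write $X_j=\Lambda_j+\Gamma_j+H_j+R_j$, where
$$\Lambda_j=[X_j]\mathbf 1_{\lambda_j\le K},\qquad\Gamma_j=[X_j]\mathbf 1_{K<\lambda_j\le K^{20}},\qquad H_j=X_j\mathbf 1_{\lambda_j>K^{20}},$$
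and $R_j$ is the rounding error. Then (a) holds. Moreover, $\sum_j\|\Gamma_j\|_1=O(\varepsilon)$ by (4), and $\sum_j\|R_j\|_2^2\le2/\sqrt k\le2K^{-40}$. Since $\Lambda_j$ vanishes unless $\alpha,\alpha_j\le K$, we have pointwise
$$\sum_j|\Lambda_j|\le K,\qquad m\,\mathrm E_j|\Lambda_j|\le K.\tag{5}$$

**Two pointwise bounds.** We claim the reverse Poincaré inequalities
$$\sum_j(P^jX_j)^2\le2/t,\qquad m\,\mathrm E_j(P^jX_j)^2\le1/t.\tag{6}$$
For the first, fix $(z;T)$ and let $T'$ be a noisy copy of $T$. The indicators that the $z_j$ are kept are independent, each with variance $t(1-t)$. Their covariances with $b(z;T')$ are $t(1-t)P^jX_j$. Bessel's inequality gives $t(1-t)\sum_j(P^jX_j)^2\le1$.

For the second, condition on the set $I$ of resampled indices other than $j$. Then $b$ is a symmetric function, bounded by one, of the $|I|+1$ i.i.d. examples indexed by $I\cup\{j\}$. So its conditional mean given $z_j$ has variance at most $1/(|I|+1)$. Now apply Jensen's inequality and $\mathrm E[1/(|I|+1)]\le1/(tm)$.

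**Part (b).** Let $G_j$ be the event $P^j\lambda_j>K^{10}$, and set
$$Y_j=\mathbf 1_{G_j^c}P^j\Gamma_j,\qquad W_j=\mathbf 1_{G_j^c}P^j(H_j+R_j)+\mathbf 1_{G_j}P^j(X_j-\Lambda_j).$$
The identity in (b) and the bound on $Y_j$ are immediate, and the contribution of $R_j$ is negligible. Outside $G_j$, the Cauchy–Schwarz and Markov inequalities give
$$(P^jH_j)^2\le P^j(X_j^2)\cdot P^j\mathbf 1_{\lambda_j>K^{20}}\le K^{-10}P^j(X_j^2).$$
These terms contribute $O(LK^{-10})$ in total.

On $G_j$, use $(P^j(X_j-\Lambda_j))^2\le2F_j$, where $F_j=(P^jX_j)^2+P^j(\Lambda_j^2)$. By (5), (6), and $P^j\le2P_t$, both $\sum_jF_j$ and $m\,\mathrm E_jF_j$ are $O(K^3)$ pointwise. Also $\mathbf 1_{G_j}\le K^{-10}(2P_t\alpha+P^j\alpha_j)$. Hence
$$\sum_j\mathrm E[\mathbf 1_{G_j}F_j]\le K^{-10}\Big(2\,\mathrm E\Big[P_t\alpha\sum_jF_j\Big]+\sum_j\mathrm E\big[P^j\alpha_j\cdot\mathrm E_jF_j\big]\Big)=O(LK^{-7}).$$

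**Part (c).** By (b), the sum in (c) equals
$$\sum_j\langle\Lambda_j,\Lambda_j-X_j\rangle+\sum_j\langle\Lambda_j,X_j-P^jX_j\rangle+\sum_j\langle\Lambda_j,Y_j+W_j\rangle.$$
The first term is $-\sum_j\langle\Lambda_j,R_j\rangle=o(1)$. The third is $O(\varepsilon)+O(LK^{-7/2})$. The second equals
$$\Big\langle\sum_j\partial_j\Lambda_j,\;b-\frac{P_tb}{1-t}\Big\rangle.$$
The left factor is at most $2K$ in absolute value, by (5). The right factor has $L^2$ norm $O(\sqrt{tL})$, because $\|b-P_tb\|_2^2\le t\sum_j\|X_j\|_2^2$. So the second term is $O(\sqrt{L/K})$. Since $L\le\log K$, part (c) follows. □

*Proof of Theorem 4.* We use one general fact. For any functions $\phi_i$,
$$\Big\|\Big(\sum_i\partial_i\phi_i\Big)^{=d}\Big\|_2^2\le d\sum_i\|\phi_i^{=d}\|_2^2.\tag{7}$$
This holds by Cauchy–Schwarz, since only $d$ terms contribute to the component on a given set of $d$ examples.

Let $V=\{z_0,\dots,z_m\}$, $b_i=b(z_i;V\setminus z_i)$, and $a_i=a(z_i;V\setminus z_i)$. Then $D=\sum_i\partial_ia_i$, and we put $\tilde D=\sum_i\partial_ib_i$. For $i\ge1$, let $\Lambda'_i,Y'_i,W'_i$ be the functions of Lemma 6 with test example $z_i$, training set $V\setminus z_i$, and $z_0$ in the role of $z_j$. Let $Q$ be the rate-$t$ noise operator on $z_1,\dots,z_m$. The quantity
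$$\Xi=a_0+\sum_{i\ge1}\Lambda_i'$$
is an odd integer. Therefore
$$1\le\|\Xi-Q^2\Xi\|_1+\|Q^2(\Xi-\partial_0\tilde D)\|_1+\|Q\partial_0\tilde D\|_2.\tag{8}$$
We bound the three terms in turn.

**First term.** It is at most $2\,\mathrm E|\Xi(V)-\Xi(V')|$, where $V'$ is the noisy copy used by $Q$. By Lemma 5, $a_0$ changes with probability $O(tL+L/k)$. The indices $i$ for which $z_i$ is resampled contribute $O(tL)$, by (a). For the other indices, use $|s|\le s^2/2$ for even integers $s$. This bounds their contribution by the sum in (c). The first term is thus $O(\varepsilon)+o(1)$.

**Second term.** We have
$$\Xi-\partial_0\tilde D=(a_0-b_0)+\mathrm E_0b_0+\sum_{i\ge1}\mathrm E_i\Lambda_i'-\sum_{i\ge1}\partial_i(\partial_0b_i-\Lambda_i').$$
Because $\mathrm E[y\mid x]=\beta$, we have $|\mathrm E_0b_0|\le\beta$ and $|\mathrm E_i\Lambda'_i|\le\beta\,\mathrm E_i|\Lambda'_i|$. So the first three parts have $L^1$ norm $O(\beta L)+o(1)$.

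By (b), one application of $Q$ turns the last sum into $(1-t)\sum_i\partial_i(Y'_i+W'_i)$. The $Y'_i$ contribute $O(\varepsilon)$ in $L^1$. For the $W_i'$, apply $Q$ again. Using (7) conditionally on $z_0$, and $d(1-t)^{2d}\le1/t$, we obtain
$$\Big\|Q\sum_i\partial_iW'_i\Big\|_2^2\le\frac1t\sum_i\|W_i'\|_2^2=O(LK^{-4}).$$
The second term is thus $O(\varepsilon+\beta L)+o(1)$.

**Third term.** Every symmetric function $F$ of $V$ satisfies
$$\|Q\partial_0F\|_2^2=\frac1M\sum_dd(1-t)^{2d-2}\|F^{=d}\|_2^2.$$
For $F=\tilde D-D$, this is $O(L/(kt^2))$ by (7) and Lemma 5. For $F=D$, it equals $\sum_d(d+1)(1-t)^{2d}u_d$.

When $d\le k/4$ we have $r_d\ge1/2$, so by Lemma 1 these $u_d$ sum to at most $2L/k$. They contribute $O(L/(kt))$. When $d>k/4$, the summand is at most $(4/k)(d+1)^3(1-t)^{2d}w_d$. These contribute $O(1/(kt^3))$. Since $t^{-3}\le k^{9/80}$, the third term is $o(1)$.

Now (8) reads $1\le O(L/\log\log k+\beta L)+o(1)$. Hence $L=\Omega(\kappa)$. □

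*Proof of Theorem 1.* The lower bound is Theorem 3. For $\beta\le1/2$, the upper bound follows from Theorem 4 and $\sigma^2\le1$. For $\beta>1/2$ we have $\kappa\le2$, and Theorem 2 applies. □

We also obtain the loss stability needed for a nearly exact leave-one-out estimate.

**Corollary 1.** *Let the labels be purely random, and let $m$ be even and large. The smallest loss stability of a classifier with $\mathrm ED^2\le2$ is $\Theta((\log\log m)/m)$.*

*Proof.* Take $n=2$ and $k=m/2+1$. Lemma 3 gives the upper bound. Lemma 2 and Theorem 4 give the lower bound. □

## 8. Accurate classifiers

We finally fix the expected error rate $R$ and ask for the best reduction at that error. Define
$$\Phi(\delta,R)=\frac{R(1-R)}{\delta(1-\delta)}\cdot\frac{(1-2\delta)^2}{(1-2R)^2}.$$
This equals one at $R=\delta$ and increases to infinity as $R\to1/2$.

**Theorem 5.** *Let $0<\delta<1/2$.*

*(a) Every classifier with expected error $R\ne1/2$ has $\mathrm{red}\le\Phi(\delta,R)\,k$.*

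*(b) Let $R\in[\delta,1/2)$ and $\epsilon>0$. For all sufficiently large $k$ and all $n\ge2$, some classifier has error within $\epsilon$ of $R$ and $\mathrm{red}\ge(\Phi(\delta,R)-\epsilon)\,k$.*

*Proof.* Write $1-2R=\theta\beta$, so that $\Phi=(1-\theta^2\beta^2)/(\theta^2(1-\beta^2))$.

(a) Let $\bar h(x)=\mathrm E_Th(x;T)$, which has mean $\theta$. We have $\sigma^2\le1-\theta^2\beta^2$. By Lemma 2,
$$v\ge w_0=\mathbf{var}(y\bar h(x))\ge(1-\beta^2)\,\mathrm E\bar h^2\ge(1-\beta^2)\theta^2.$$

(b) By continuity, we may assume that $\theta$ is the mean of a function $S:\{\pm1\}^r\to\{\pm1\}$. Expand it in martingale differences:
$$S(\omega)=\theta+\sum_{s=1}^r\omega_sS_s(\omega_1,\dots,\omega_{s-1}),\qquad|S_s|\le1.$$
Fix a small $p>0$ and a large $B$, and cut $[0,1)$ into $\lfloor M/B\rfloor$ equal cells. From each $x_i$ extract, independently of its position and mask, a uniform key $\pi_i\in\{\pm1\}^r$ and a role. For each $s\le r$, the example joins committee $C_s$ of its cell with probability $p$. Otherwise it is *ordinary*.

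Within a cell, let $\chi_s=\prod_{C_s}\tilde y_j$ and $\omega_{i,s}=\pi_{i,s}\chi_s$. An ordinary example gains $y_iS(\omega_i)$. The ordinary gains sum to
$$\theta\sum_iy_i+\sum_s\chi_s\tau_s,\qquad\text{where}\quad \tau_s=\sum_iy_i\pi_{i,s}S_s(\omega_{i,1},\dots,\omega_{i,s-1})$$
and $i$ ranges over the ordinary examples. The members of $C_s$ receive gains $\pm\chi_s$ whose sum is as close as possible to $-\chi_s\tau_s$. This is a valid scheme, because $\tau_s$ involves no label from $C_s$. Its recourse is at most $2B$.

Let $\Delta$ be the total gain of the cell minus $\theta\sum_iy_i$. Then
$$|\Delta|\le\sum_s\big(1+|\tau_s|\mathbf 1_{|\tau_s|>|C_s|}\big).$$
Each $\tau_s$ is a Rademacher sum in the $\pi_{i,s}$ with coefficients in $[-1,1]$, so $\mathrm E\tau_s^4=O(B^2)$. Each $|C_s|$ is binomial with mean at least $pB$. Thus $\Pr[|\tau_s|>|C_s|]\to0$, and by Cauchy–Schwarz $\mathrm E\Delta^2=o(B)$ as $B\to\infty$, uniformly in $M\ge B$.

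Given its position, its role, and all other examples, an ordinary example has mean gain $\theta\beta$ and a committee member has mean gain zero. So every hypothesis has expected gain $(1-rp)\theta\beta$. Moreover, given all positions and roles, the $\Delta$ of different cells are independent with mean zero. We conclude that
$$D=\theta\sum_{i}\big(y_i\mathbf 1_{i\text{ ordinary}}-(1-rp)\beta\big)+\sum_{\text{cells}}\Delta,$$
where the last sum has second moment $o(1)\cdot M$ as $B\to\infty$.

Choose $p$ small, then $B$ large, then $k$ large. By (2), $v$ exceeds $\theta^2(1-\beta^2)$ by as little as we wish. At the same time $\sigma^2$ approaches $1-\theta^2\beta^2$, and the error approaches $R$. □

## 9. Conclusions

Under label noise, the factor $k$ is the optimal variance reduction only at the Bayes error. The ceiling rises with the error rate and reaches order $k^2$ at chance level. For purely random labels, parity lowers it by a factor of order $\log\log k$.

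The classifiers attaining these bounds are artificial and tailored to the distribution, and we have not optimized the constants. It remains open whether a commonly used algorithm can beat the factor $k$ by a large margin, and how the ceiling changes when the hypothesis class has bounded VC dimension.
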